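# Image manifolds which are locally flat but far from Euclidean space

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Grimes showed that images of several non-overlapping disks, under a renormalized geodesic distance, form a locally Euclidean manifold. It is exactly Euclidean when the disks are kept in a suitable order. We show that without the ordering, even approximate isometry fails. For $n$ equal disks in the plane, either labeled or half black and half white, every embedding of the manifold in a Euclidean space of any dimension has distortion at least $n^{1/6-o(1)}$. The exponent rises to $1/4$ in a nearly full square frame, and to $1/2$ for a sequence of nearly full periodic frames.

For the natural parametrization by disk centers in the plane, we find the exact exponent. The largest ratio of geodesic distance to parameter distance is $n^{1/2+o(1)}$, whether or not the disks can be told apart. This exponent is attained by two images which differ by moving one disk one diameter. All our lower bounds are worst-case statements, witnessed by densely packed images.

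**Keywords:** Isomap; Articulation Manifolds; Euclidean Distortion; Hard Disks; Markov Type.

## 1 Introduction

A scene with many movable objects generates a large family of images. One would like coordinates on this family in which straight-line distance reflects the amount of motion separating two images. Isomap [1] seeks them by estimating geodesic distances and fitting a Euclidean point set to the estimates.

Donoho and Grimes [2] defined a renormalized geodesic distance $\delta$ for images with edges, and found families for which the fit is exact. One consists of $n$ translating disks, kept apart by an ordering constraint that makes the parameter space convex [2, Theorem 6.3]. If the disks are only forbidden to overlap, the metric remains locally Euclidean, but convexity and isometry are lost [2, Section 8.1]. For that situation they suggest Hessian Eigenmaps [3], which recovers parameters from local isometry alone.

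### 1.1 Measuring the Failure

With two disks the failure is mild, since a short detour takes one around the other. One might hope that this persists for many disks. Isomap would then still represent the geodesic distances approximately, which is the role advocated for it in [4]. There are two versions of this hope.

> **First Question:** Does *some* Euclidean embedding preserve geodesic distance up to a constant factor, or one that grows slowly with $n$?

> **Second Question:** By what factor can the *natural* parameters, the disk centers, misstate geodesic distance?

### 1.2 Results

The first question has a negative answer for labeled disks, and for unlabeled disks of which half are black and half white. Theorems 3.1 and 5.1 give the following bounds.

| Image domain | Distortion of every Euclidean embedding |
|---|---|
| The plane | $\ge c\,n^{1/6}/\log^2 n$ |
| A square frame, two disks short of a full hexagonal array | $\ge c\,n^{1/4}/\log^2 n$ |
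| Certain periodic square frames, likewise two disks short | $\ge c\,n^{1/2}/\log^2 n$ |

For the second question, in the plane, the largest ratio of geodesic distance to parameter distance lies between
$$\sqrt n\,e^{-C\sqrt{\log n}}\qquad\text{and}\qquad C\sqrt n\,\log^2 n .$$
This holds for identical black disks as well (Theorems 4.1 and 4.2).

The closest earlier work we know is in motion planning. Demaine, Fekete, Keldenich, Meijer and Scheffer [5] measure a motion of labeled disks by its duration when each disk has speed at most one. If $d$ is the largest displacement, they show that time $O(d+\sqrt n)$ suffices and that time $\Omega(n^{1/4}d)$ may be needed. In our metric, their upper bound gives a ratio $O(n)$ at parameter distance one. Alpert [6] compares intrinsic and extrinsic distances for discrete puzzles of sliding squares and hexagons. These works concern the given coordinates. We know of no earlier polynomial lower bound for arbitrary embeddings of the space of hard disks.

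Our answer to the first question uses Ball's Markov type inequality [7]. It follows the use of random walks to bound embeddings of graphs [8] and of lamplighter groups [9], with a pair of holes in a crystal acting as the lamplighter. The idea that changing neighbors costs Voronoi area comes from the lower bound in [5]. For the second question, we show that disturbances travel slowly through a hexagonal packing with one disk removed. The stability of that packing under small rearrangements of finitely many disks is due to Bárány and Dolbilin [10]. We need a quantitative statement for a finite crystal whose boundary is free to break up.

Section 2 fixes the model. Section 3 treats arbitrary embeddings, Section 4 the natural parametrization, and Section 5 two variations. Section 6 records what remains open, and the Appendix proves the propagation estimate.

## 2 Geodesic Distance Between Images of Disks

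Throughout, $c$ and $C$ are positive absolute constants whose values may change. Lower bounds are asserted for sufficiently large $n$.

### 2.1 The Exclusion Model

Our disks have diameter one, so the parameter space is
$$\Theta_n=\{x=(x_1,\dots,x_n)\in(\mathbb R^2)^n:\ |x_i-x_j|\ge1\text{ for }i\ne j\}.$$
Disk $i$ has a shade $s_i=\pm1$, black or white on a gray background, and the image is
$$I_x(z)=\sum_i s_i\,1_{\{|z-x_i|\le1/2\}}.$$

By [2, Theorem 3.1 and Section 6.3], the squared renormalized speed of a moving image is proportional to the integral of the squared normal velocity along its edges. Here this is a constant multiple of $\sum_i|\dot x_i|^2$, and we normalize the constant to one. Thus $\delta(x,y)$ is the infimum of the Euclidean lengths of paths from $x$ to $y$ in $\Theta_n$. We write $\|\cdot\|$ for the Euclidean norm on $(\mathbb R^2)^n$.

The space $(\Theta_n,\delta)$ is the abstract manifold of [2], in which the disks are labeled. An image determines $x$ only up to relabelings that preserve shades, and we minimize distances between images over these relabelings. We denote the resulting space by $\mathcal M_n^{1}$ when all disks are black, and by $\mathcal M_n^{2}$ when exactly $\lfloor n/2\rfloor$ are black.

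We allow disks to touch. Dilating the centers by $1+\epsilon$ removes all contacts and multiplies lengths by $1+\epsilon$. In the plane, therefore, allowing contact only completes the metric space and does not affect our bounds. We also consider disks confined to a closed square frame, in which case paths must stay in the frame.

### 2.2 Distortion

**Definition 2.1** *The Euclidean distortion $c_2(M)$ is the infimum of the numbers $K$ for which some map $f$ from $M$ to a Hilbert space obeys*
$$\delta(x,y)/K\le\|f(x)-f(y)\|\le\delta(x,y)\qquad\text{for all }x,y\in M.$$
*If $M$ is disconnected, as can happen in a frame, we take the supremum over its components.*

Our tool for bounding $c_2$ is the following inequality from [7].

**Lemma 2.1** *Let $(Y_t)$ be a Markov chain on a finite set, with symmetric transition matrix and uniform initial state. For every map $f$ into a Hilbert space,*
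$$\mathbb E\|f(Y_t)-f(Y_0)\|^2\le t\;\mathbb E\|f(Y_1)-f(Y_0)\|^2 .$$

**Proof.** Expand $f$ in eigenvectors of the transition matrix, and use $1-\mu^t\le t(1-\mu)$ for $-1\le\mu\le1$. □

Identify the plane with $\mathbb C$, and put
$$\omega=e^{i\pi/3},\qquad\Lambda=\mathbb Z+\omega\mathbb Z,\qquad R=\sqrt n/4.$$
Points of $\Lambda$ are *sites*. Two distinct sites are either *adjacent*, at distance $1$, or at distance at least $\sqrt3$. We write $B(r)$ for the closed disk of radius $r$ about the origin.

## 3 Arbitrary Embeddings

Let $N(L)$ count the sites at which a disk fits in the square frame of side $L$ centered at the origin.

**Theorem 3.1** *Let $M$ be $\Theta_n$ or $\mathcal M_n^2$.*

*(a) In the plane, and in every square frame with $n\le N(L)-2$,*
$$c_2(M)\ge c\,n^{1/6}/\log^2n .$$

*(b) In such a frame, with $F=(L+1)^2-\frac{\sqrt3}2n$, we also have*
$$c_2(M)\ge c\,\sqrt{n/F}\,/\log^2n .$$
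*In particular, $c_2(M)\ge c\,n^{1/4}/\log^2 n$ when $n=N(L)-2$.*

We construct a random walk with steps of bounded length. After about $n\log^2 n$ steps it has changed the pattern of shades throughout a large region. An area estimate then shows that no short path produces the same change.

### 3.1 Walking a Pair of Holes

Let $S$ consist of the $n+2$ available sites nearest the origin, breaking ties arbitrarily. It contains $\Lambda\cap B(R)$. Put $m=\lfloor R/50\rfloor$, and call the sites $4(a+b\omega)$, $0\le a,b<m$, *stations*. A *state* consists of a station $z$ and a placement of the $n$ labeled disks on $S\setminus\{z,z+1\}$. We use three moves.

**Pivot.** Suppose $\omega$ and $1+\omega$ are holes. The disk at $1$ can then travel to $\omega$ along the arc $e^{i\phi}$, $0\le\phi\le\pi/3$. Indeed, the other sites of modulus $1$ are at least $60^\circ$ from the arc, and the other sites of modulus $\sqrt3$ are at least $30^\circ$ from it. All remaining sites have modulus $0$ or at least $2$. Every other disk therefore stays at distance at least $1$.

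By symmetry, either of two adjacent holes can be turned through $60^\circ$ about the other, in either sense. This is the disk version of the move in the hexagonal sliding puzzle [6]. A pivot about $z$ affects only sites adjacent to $z$.

**Spin.** Make six counterclockwise pivots about the current station $z$. The holes return to their places, and the five disks adjacent to $z$ undergo a $5$-cycle.

**Transfer.** Let $e\in\{1,\omega\}$, and suppose $z+4e$ is a station. Pivot counterclockwise about $z$ until the other hole is at $z+e$. Then pivot about $z+e$ until the other hole is at $z+2e$, and continue in this way. Finish by pivoting about $z+4e$ until the other hole is at $z+4e+1$.

Transfers in the directions $-1$ and $-\omega$ are defined as the reverses of these. In all four directions, a transfer consists of pivots about $z$ that leave holes at $z$ and $z+e$, followed by pivots about $z+e,\dots,z+4e$.

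One step of our chain has three parts.

1. Spin a uniformly random number of times, from $0$ to $4$.
2. Choose $e$ uniformly from $\{\pm1,\pm\omega\}$, and transfer if $z+4e$ is a station.
3. Repeat part 1 independently.

The spin matrix $\Sigma$ and the transfer matrix $V$ are symmetric, so the transition matrix $\Sigma V\Sigma$ is symmetric. Each step follows a path of length at most $C$. We start the chain $(Y_t)$ at a uniform state.

The sequence of stations, which we call the *route*, is a simple random walk on the torus $\mathbb Z_{2m}^2$ folded onto an $m\times m$ grid. The expected time to visit every vertex of that torus is $O(m^2\log^2m)$ [11, Chapter 11]. We can therefore fix
$$t\le Cn\log^2n$$
so that, with probability at least $3/4$, the route visits every station by time $t$.

### 3.2 The Walk Makes New Patterns

**Lemma 3.1** *With probability at least $1/2$, the following holds. On every path from $Y_0$ to a shade-preserving relabeling of $Y_t$, there are at least $cn/\log n$ disjoint pairs of disks which start at distance at least $\sqrt3$ and end at adjacent sites in $B(R/4)$.*

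**Proof.** Condition on a route that visits every station. Let $s(q)$ be the initial shade at site $q$. Let $\pi(p)$ be the starting site of the disk which the chain leaves at $p$. Then $\pi$ depends only on the spins, while $s$ is an independent, uniformly chosen pattern with $\lfloor n/2\rfloor$ black disks.

Consider a station $z$ other than the final one. Let $e$ be the direction of the last departure from $z$, and put $p_z=z-e$. Once the pivots about $z$ in that departure are complete, $p_z$ is never touched again. This is because later pivots are about $z+e,\dots,z+4e$, or about sites at distance at least $2\sqrt3$ from $z$. So $\pi(p_z)$ is determined by the spins preceding that departure. Given all but the last of these spin counts, it is uniform on five distinct sites.

Let $h=\lceil C_0\sqrt{\log n}\rceil$. For $0\le i,j<\lfloor m/h\rfloor$, define the *patch*
$$\{a+b\omega:\ 4hi-1\le a\le4h(i+1)-2,\quad 4hj-1\le b\le4h(j+1)-2\}.$$
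The patches are disjoint and lie in $B(R/4)$. Each contains $h^2$ stations $z$, along with the sites $z\pm1$ and $z\pm\omega$. Discard the patch, if any, containing the final holes. At least $cn/\log n$ patches remain.

Call a remaining patch $P$ *old* if some isometry $g$ of $\Lambda$ maps it into the initially occupied sites and satisfies
$$s(\pi(p))=s(g(p))\qquad\text{for all }p\in P.\tag{3.1}$$
There are at most $12n$ candidates for $g$. Fix one, and let $J$ count the $p\in P$ with $\pi(p)\ne g(p)$.

Form a multigraph whose edges are these $J$ pairs $\{\pi(p),g(p)\}$. It has no loops and has maximum degree at most two, so it contains a forest with at least $J/2$ edges. If the shades were independent fair signs, (3.1) would thus have probability at most $2^{-J/2}$. Conditioning on the number of black disks multiplies this bound by at most $n+1$.

Expose the spins in chronological order. Each event $\pi(p_z)=g(p_z)$ has conditional probability at most $1/5$, so
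$$\mathbb E\,2^{-J/2}\le\Big(\frac15+\frac4{5\sqrt2}\Big)^{h^2}\le(4/5)^{h^2}.$$
The probability that some patch is old is therefore at most $12n^2(n+1)(4/5)^{h^2}$. This is below $1/4$ when $C_0$ is large.

Suppose no patch is old, and take any path as in the statement. Let $\pi'(p)$ be the starting site of the disk which this path brings to $p$. Then $s\circ\pi'=s\circ\pi$.

If $\pi'$ preserved adjacency on a patch, it would agree there with a lattice isometry. Indeed, it would do so on one triangle, and injectivity would extend the agreement across each edge. The patch would then be old. Hence every remaining patch contains an adjacent pair of disks which were not adjacent at the start. □

### 3.3 Changing Neighbors Takes Room

Call a center *loose* if another center lies at a distance in $[1.05,1.1]$ from it. Define the *cell* of a center as the part of its Voronoi region within distance $1/\sqrt3$ of it. The next lemma is the classical area estimate for circle packings [12], with its slack retained.

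**Lemma 3.2** *Every cell has area at least $\sqrt3/2$. The cell of a loose center has area at least $\sqrt3/2+c$.*

**Proof.** Put $\rho=1/\sqrt3$. The cell is a disk of radius $\rho$ with caps removed. A neighbor at distance $2\rho\cos\alpha$ removes a cap of angle $2\alpha$, where $0<\alpha\le\pi/6$.

The caps have disjoint interiors. Otherwise some point would be at distance less than $\rho$ from three centers. Two of them would subtend at most $120^\circ$ there, and so would be less than $1$ apart.

From the sector under a cap, the cell retains the fraction
$$\frac{\sin2\alpha}{2\alpha}\ge\frac{3\sqrt3}{2\pi}.$$
The whole disk has area $\pi/3$, which gives the first claim. For a loose center, one of the angles $\alpha$ lies in a fixed compact subinterval of $(0,\pi/6)$, and its sector supplies the surplus. □

**Lemma 3.3** *Suppose a path of length $T$ has $W$ disjoint pairs as in Lemma 3.1, and never has more than $k$ loose centers in $B(R/2)$. Then*
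$$W\le20\,T\sqrt k+16\,T^2/R^2 .$$

**Proof.** If disk $i$ travels a length $T_i$, then $\sum T_i^2\le T^2$ by Minkowski's inequality. So at most $16T^2/R^2$ of the pairs have a member that is ever outside $B(R/2)$.

For each other pair $\{i,j\}$, the distance crosses the interval $[1.05,1.1]$. The integral of $|\dot x_i|+|\dot x_j|$ over the times when both centers are loose is therefore at least $1/20$. At any time, the speeds of the loose centers in $B(R/2)$ sum to at most $\sqrt k\,\|\dot x\|$. Integrating gives the result. □

### 3.4 Proof of Theorem 3.1

Consider a path of length $T$ starting at a state. At a given time, let $k$ count the loose centers in $B(R/2)$, and let $\nu(r)$ count all centers in $B(r)$. Cells have disjoint interiors, so for $R/2\le r\le R$,
$$\tfrac{\sqrt3}2\,\nu(r)+ck\le\pi(r+1)^2.$$
At the start of the path, $\frac{\sqrt3}2(\nu(r)+2)\ge\pi(r-1)^2$.

The average of $\nu(r)$ over $[R/2,R]$ has the form $\sum_i\varphi(x_i)$, where $\varphi$ is $(2/R)$-Lipschitz. Along the path it changes by at most $2\sqrt n\,T/R=8T$. Averaging the two inequalities over $r$ and subtracting, we get
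$$k\le C(R+T).\tag{3.2}$$
In a frame, all cells lie in a square of side $L+1$, so also
$$k\le CF.\tag{3.3}$$
Note that $F\ge\sqrt3$, since the frame can hold $n+2$ disks.

Now suppose that the event of Lemma 3.1 occurs, and take any path to which that lemma applies. In bounding $T$ from below we may assume $T\le n$, so that $T^2/R^2\le16T$. Lemma 3.3 and (3.2) give $n/\log n\le C(R+T)^{3/2}$. In a frame, (3.3) gives $n/\log n\le CT\sqrt F$. Thus, with probability at least $1/2$, the distance in $M$ from $Y_0$ to $Y_t$ is at least $T_0$, where
$$T_0=c\,(n/\log n)^{2/3}\ \text{ in case (a)},\qquad T_0=\frac{cn}{\sqrt F\,\log n}\ \text{ in case (b)}.$$

Suppose each component of $M$ has an embedding as in Definition 2.1, with the same $K$. Together these define a map $f$ on the states. The chain never changes component, so Lemma 2.1 yields
$$\tfrac12\,(T_0/K)^2\le Ct\le Cn\log^2n .$$
This proves both bounds. Finally, $\frac{\sqrt3}2N(L)\ge L^2-CL$, so $F\le C\sqrt n$ when $n=N(L)-2$. □

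## 4 The Natural Parametrization

In this section the disks move in the whole plane.

### 4.1 Moving One Disk

Place disks at the $n$ nonzero sites nearest the origin, and call this configuration $x$. Obtain $y$ by moving the disk at $1$ to the hole at $0$.

**Theorem 4.1** *These configurations have $\|x-y\|=1$, but every path from $x$ to any relabeling of $y$ has length at least $\sqrt n\,e^{-C\sqrt{\log n}}$.*

A single hole does not permit a pivot, so room must come from elsewhere. One can split the crystal, which moves many disks a short way. One can also try to bring holes in from the boundary, which moves few disks at a time over a long period. The proof in Appendix A covers all strategies by bounding the speed at which a disturbance can advance from the boundary.

### 4.2 The Exponent Is Sharp

**Theorem 4.2** *For all $n\ge2$ and $x,y\in\Theta_n$,*
$$\delta(x,y)\le C\sqrt n\,\log^2n\;\|x-y\|.$$

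**Proof.** Write $d_i=|x_i-y_i|$ and $D=\|x-y\|$. By induction on $n$, we construct a path of length at most $\alpha_n\sqrt n\,D$ on which every disk stays within $\beta_nD$ of its starting point. The constants will be nondecreasing in $n$. For $n=1$ a segment suffices, and we take $\alpha_1=\beta_1=5$.

*Nearby configurations.* Suppose $D\le1$. Let $z(\tau)=(1-\tau)x+\tau y$, and write $z_{ij}=z_i-z_j$, with the same convention for other vectors. Then
$$|z_{ij}|^2=(1-\tau)|x_{ij}|^2+\tau|y_{ij}|^2-\tau(1-\tau)|x_{ij}-y_{ij}|^2\ge1-\tfrac12(d_i^2+d_j^2)\ge\tfrac12 .$$
We remove the overlaps by adding
$$v_i(\tau)=\sum_{k\ne i}d_k^2\,\frac{z_{ik}}{|z_{ik}|}.$$
For each $k$, the corresponding term is a subgradient at $z_i$ of the convex function $d_k^2|\cdot-z_k|$, with value zero when $i=k$. Its contribution to $v_{ij}\cdot z_{ij}$ is therefore nonnegative. Keeping only $k=i$ and $k=j$ gives
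$$v_{ij}\cdot z_{ij}\ge(d_i^2+d_j^2)\,|z_{ij}|.$$

It follows that $|z_{ij}+v_{ij}|\ge1$. The same inequality shows that the segments from $x$ to $x+v(0)$ and from $y$ to $y+v(1)$ lie in $\Theta_n$. Join these segments by $z+v$. Since $|v_i|\le D^2$ and $|\dot v_i|\le2D^3$, the resulting path has length at most $5\sqrt n\,D$. No disk strays more than $2D$.

*Choosing a cut.* Now suppose $D>1$ and $n\ge2$. We choose a line in the manner of the separators for unit disks in [13]. Put $q=\lceil n/8\rceil$. Consider the rectangle bounded by the $q$th smallest and $q$th largest values of each coordinate of the $x_i$. It contains more than $n/2$ centers, so its longer side has length $w\ge c\sqrt n$. We may assume this side is horizontal.

A uniformly random vertical line through the rectangle meets, on average, at most $\sum d_i/w\le CD$ of the segments $[x_i,y_i]$. Choose a line that meets $m\le CD$ of them and contains no endpoint, and make it the vertical axis. Let $G_0$ be the set of these $m$ disks. Let $G_-$ and $G_+$ be the sets of remaining disks on the left and right. Both have size at most $n'=\lfloor7n/8\rfloor$.

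*Extracting the crossing disks.* Starting from $x$, perform four linear motions.

1. Move all disks centered left of the axis to the left by $m+1$, and all others to the right by $m+1$. No horizontal separation decreases.
2. List the disks in order of height. Raise each by twice the number of members of $G_0$ preceding it, plus one if it belongs to $G_0$. No vertical separation decreases, and each member of $G_0$ is now vertically separated by at least $1$ from every other center.
3. Slide the members of $G_0$ horizontally to the abscissas $1,\dots,m$, assigned in order of their labels. Each is now horizontally separated by at least $1$ from every other center.
4. Undo the vertical displacements of motion 2. Pairs outside $G_0$ retrace their earlier positions.

No overlaps occur, and each disk travels at most $CD$. Call the result $\hat x$. Construct $\hat y$ from $y$ in the same way.

*Joining $\hat x$ to $\hat y$.* First move the members of $G_0$ vertically to their final heights. Next shift $G_0\cup G_+$ to the right by $\beta_{n'}D$, carry out the inductive path for $G_-$, and undo the shift. The excursion bound ensures that $G_-$ meets no other disk. Then treat $G_+$ symmetrically.

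Let $D_\pm^2=\sum_{i\in G_\pm}d_i^2$. By Cauchy–Schwarz,
$$\sqrt{|G_-|}\,D_-+\sqrt{|G_+|}\,D_+\le\sqrt n\,D.$$
The path from $x$ through $\hat x$ and $\hat y$ to $y$ therefore satisfies our requirements with
$$\beta_n=\beta_{n'}+C,\qquad\alpha_n=\alpha_{n'}+4\beta_{n'}+C .$$
Hence $\beta_n=O(\log n)$ and $\alpha_n=O(\log^2n)$. □

**Corollary 4.1** *In the plane, for each of $\Theta_n$, $\mathcal M_n^1$ and $\mathcal M_n^2$, the supremum of the ratio of geodesic distance to parameter distance is $n^{1/2+o(1)}$. For the last two spaces, both distances are minimized over relabelings.*

**Proof.** Apply Theorem 4.2 to the relabeling that minimizes parameter distance. Theorem 4.1 gives the lower bound for any choice of shades. □

An affine change of the parameters cannot improve the distortion on $\Theta_n$. If an affine map does not expand $\delta$, local isometry forces its linear part to have norm at most one. It then sends the two configurations of Theorem 4.1 to points at distance at most one.

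## 5 Variations

### 5.1 Periodic Images

In a square frame, area of order $\sqrt n$ is wasted along the walls. If opposite sides are identified, suitable side lengths waste only a bounded area.

**Theorem 5.1** *Let $(a,b)$ be a sufficiently large member of the infinite family of positive integer solutions of $a^2-3b^2=1$. Put $n=2ab-2$. For labeled disks, or disks half black and half white, on the square torus of side $a$,*
$$c_2(M)\ge c\,\sqrt n/\log^2n .$$

**Proof.** The lattice $\Lambda$ has $2ab$ sites on the torus with sides $a$ and $b\sqrt3$. Run the chain of Section 3.1 there. Then stretch the vertical coordinates of all centers by the factor $a/(b\sqrt3)$, which lies between $1$ and $1+C/n$. This creates no overlaps, and adjacent sites remain less than $1.05$ apart.

Lemma 3.1 holds with each isometry $g$ followed by projection to the torus. These maps are injective on patches, and there are still at most $12n$ candidates. Lemmas 3.2 and 3.3 are unchanged. The surplus area is now
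$$a^2-\tfrac{\sqrt3}2n=\frac a{a+b\sqrt3}+\sqrt3<3.$$
So the number of loose centers is always bounded, and the argument of Section 3.4 applies with $T_0=cn/\log n$. □

### 5.2 Black Objects on a White Background

The gray background is inessential. Replace each white disk by a black ring of outer diameter $1$ and inner diameter $1/2$. The exclusion constraint is unchanged. The extra edge multiplies that object's contribution to the squared speed by $3/2$, so distances change by at most a factor $\sqrt{3/2}$. Our bounds for two shades therefore hold for binary images of disks and rings.

## 6 Conclusion

The isometry theorem for ordered disks has no bounded-distortion extension to disks that merely avoid one another. In the plane, the natural parameters can understate geodesic distance by $n^{1/2+o(1)}$, and this exponent is sharp. For labeled disks, or disks of two kinds in equal numbers, every other choice of Euclidean coordinates also loses a power of $n$.

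We have not determined the best exponent for arbitrary embeddings. For labeled disks in the plane, our results place it between $1/6$ and $1/2$. For identical disks, our lower bound concerns only the natural parameter distance, and a polynomial bound for arbitrary embeddings remains open. The examples are all densely packed, so they do not describe typical images of widely scattered disks.

## A Proof of Theorem 4.1

**Notation.** Let $\Lambda^*=\Lambda\setminus\{0\}$. A *bond* is a pair of adjacent sites of $\Lambda^*$, given an arbitrary orientation $b=(q,q+e)$. For a displacement field $u$, put
$$\nabla_bu=u(q+e)-u(q),\qquad\ell_b(u)=e\cdot\nabla_bu .$$
The linearized stretch $\ell_b$ does not depend on the orientation. Non-overlap of the two displaced disks means $|e+\nabla_bu|\ge1$, that is,
$$\ell_b(u)\ge-\tfrac12|\nabla_bu|^2.\tag{A.1}$$

Call $u$ *$\eta$-admissible* on a set if $|u|\le\eta$ there and (A.1) holds on its bonds. Given $p\in\Lambda^*$, let $B_r$ be the set of sites of $\Lambda^*$ within distance $r$ of $p$, and put
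$$A_r(u)=r^{-2}\sum_{q\in B_r}|u(q)| .$$
All constants below are independent of $p$. The first three lemmas bound $A_r$ by the corresponding average at a much larger scale. The fourth applies that bound backward in time.

**Lemma A.1** *Let $w_b=2$ on the six bonds joining neighbors of the origin, and $w_b=1$ on all other bonds. Every finitely supported $v:\Lambda^*\to\mathbb R^2$ satisfies*
$$\sum_bw_b\,\ell_b(v)=0,\qquad\sum_b|\nabla_bv|^2\le C\sum_b\ell_b(v)^2 .$$

The weights form an equilibrium stress in the sense of rigidity theory [14]. The second statement is a discrete Korn inequality.

**Proof.** The coefficient of $v(q)$ in the first sum is $\sum w_{qq'}(q-q')$, taken over the neighbors $q'\in\Lambda^*$ of $q$. It vanishes by symmetry when $|q|>1$. When $|q|=1$, the missing bond to the origin subtracts $q$. The two extra weights add $(q-\omega q)+(q-\bar\omega q)=q$, so it vanishes again.

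For the inequality, first consider the full lattice. Take bond directions with $e_1+e_2+e_3=0$, and put $\mu_j(\xi)=|e^{i\xi\cdot e_j}-1|$. Each $\mu_j$ is at most the sum of the other two, so the second largest is at least half the largest. Any two of the $e_j$ span the plane. Hence
$$\sum_j\mu_j^2\,|e_j\cdot\hat v|^2\ge c\sum_j\mu_j^2\,|\hat v|^2,$$
and Parseval's identity gives the inequality on $\Lambda$.

On $\Lambda^*$, define $v(0)$ as the mean of $v$ over the six neighbors of the origin. The sites with $1\le|q|\le2$ form a ring of triangles joined along edges. If $\ell_b(v)$ vanishes on all bonds of this ring, then $v$ agrees there with one infinitesimal rigid motion. That motion is affine, so it also agrees with $v(0)$, and the six new stretches vanish.

By linear algebra, each new stretch is therefore a fixed linear combination of the stretches in the ring. The inequality on $\Lambda$ now implies the one on $\Lambda^*$. □

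**Lemma A.2** *There is an $\eta_0>0$ with the following property. If $L\ge1$, $\eta\le\eta_0$, and $u$ is $\eta$-admissible on $B_{5L}$, then*
$$E_0:=\sum_{b\subset B_{3L}}|\nabla_bu|^2\le C\eta L\,A_{5L}(u).$$

**Proof.** Choose a $(1/L)$-Lipschitz function $0\le\chi\le1$ that equals one on $B_{3L}$ and vanishes outside $B_{4L}$. The sums below run over the bonds in $B_{5L}$. For $b=(q,q')$, put $\chi_b=\chi(q)$ and $U_b=(|u(q)|+|u(q')|)/L$. Set
$$E=\sum\chi_b^2|\nabla_bu|^2,\qquad U=\sum U_b\le CL\,A_{5L}(u).$$
For $j=1,2$ we have $|\nabla_b(\chi^ju)-\chi_b^j\nabla_bu|\le2U_b$.

The identity in Lemma A.1, applied to $\chi^2u$, gives $\sum w_b\chi_b^2\ell_b(u)\le CU$. By (A.1), $|\ell_b(u)|\le\ell_b(u)+|\nabla_bu|^2$. Therefore
$$\sum\chi_b^2|\ell_b(u)|\le CU+2E .$$
Now apply the Korn inequality to $\chi u$. Since $|\ell_b(u)|$ and $U_b$ are at most $2\eta$,
$$E\le C\sum\chi_b^2\ell_b(u)^2+C\sum U_b^2\le C\eta\,(U+E).$$
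For small $\eta_0$ we can absorb the last term on the left. This leaves $E_0\le E\le C\eta U$. □

**Lemma A.3** *Under the same hypotheses, if $r$ and $L$ are integers with $1\le r\le L$ and $L\ge4$, then*
$$A_r(u)\le C\,(1+\eta L/r)\,A_{5L}(u).$$

**Proof.** For a lattice row $\Gamma$, let $H(\Gamma)$ be the part of $E_0$ contributed by its bonds. Say that a site $q$ *pushes* in the unit lattice direction $e$ if $u(q)\cdot e\ge|u(q)|/2$. Every site pushes in two directions that are $60^\circ$ apart.

Suppose $q$ pushes in direction $e$, and the sites $q,q+e,\dots,q+je$ all belong to $B_{3L}$. In particular, none is the origin. Summing (A.1) along their row $\Gamma$ gives
$$|u(q)|\le2|u(q+je)|+H(\Gamma).\tag{A.2}$$

Fix $q\in B_r$. At most one ray from $q$ hits the origin, so $q$ pushes in a direction $e$ whose ray misses it. Call the corresponding row $\Gamma_q$. Each site $q_a=q+ae$, $1\le a\le L$, pushes in some direction $e_a\ne\pm e$. Let $\Gamma'_a$ be the row through $q_a$ in that direction.

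The rows $\Gamma'_a$ are distinct, and each site lies on at most two of them. In particular, at most two contain the origin. Discard those, leaving at least $L/2$ values of $a$.

Apply (A.2) from $q$ to $q_a$, and again from $q_a$ to $q_a+je_a$. Average over $1\le j\le L$ and the remaining $a$. Each site occurs at most twice as an endpoint, so
$$|u(q)|\le C A_{5L}(u)+4E_0/L+H(\Gamma_q).$$
Now sum over $q\in B_r$. A row contains at most $2r+1$ of these sites, and hence
$$A_r(u)\le CA_{5L}(u)+CE_0/r .$$
Lemma A.2 completes the proof. □

Let $\lambda$ be the least multiple of $5$ exceeding $e^{\sqrt{\log n}}$. Take $L=\lambda r/5$ and $\eta=1/\lambda$ in Lemma A.3. For an absolute constant $C_1\ge2$ and every integer $r\ge1$, we obtain
$$A_r(u)\le C_1A_{\lambda r}(u)\quad\text{whenever $u$ is $(1/\lambda)$-admissible on }B_{\lambda r}.\tag{A.3}$$
Put $J=\lceil\log R/\log\lambda\rceil$ and $K=C_2\lambda^2C_1^J$, where $C_2$ is a large constant. Then $K\le e^{C\sqrt{\log n}}$.

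Consider a path of length $T$ starting at the configuration $x$ of Theorem 4.1. Parametrize it by arclength on $[0,T]$, and keep it stationary at earlier and later times. Every site of $\Lambda^*\cap B(R)$ is initially occupied. For such a site $q$, let $u_t(q)$ be the displacement at time $t$ of the disk that started there. Put $u_t=0$ at all other sites. Then
$$\sum_q|u_t(q)-u_{t'}(q)|^2\le|t-t'|^2.\tag{A.4}$$

**Lemma A.4** *If $t\ge0$ and $|q|+Kt\le R$, then $|u_t(q)|<1/\lambda$.*

**Proof.** Otherwise there is a first time $t$ at which the claim fails, say at the site $p$. Center the sets $B_r$ at $p$, and define
$$t_k=t-\lambda^k/K,\qquad a_k=A_{\lambda^k}(u_{t_k}),\qquad 0\le k\le J.$$
If $t_k>0$, then every $q\in B_{\lambda^k}$ satisfies
$$|q|+Kt_k\le|p|+Kt\le R .$$
Since $t_k<t$, the field $u_{t_k}$ is $(1/\lambda)$-admissible on $B_{\lambda^k}$. If $t_k\le0$, the field vanishes and is again admissible.

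By (A.4) and Cauchy–Schwarz, followed by (A.3),
$$a_k\le A_{\lambda^k}(u_{t_{k+1}})+C\lambda^{-k}(t_k-t_{k+1})\le C_1a_{k+1}+C\lambda/K .$$
Moreover $a_J=0$, because $\lambda^J\ge R\ge Kt$. Iterating, we find
$$|u_t(p)|\le1/K+a_0\le C\lambda C_1^J/K<1/\lambda$$
when $C_2$ is large. This contradicts the choice of $p$ and $t$. □

In the configuration $y$, all disks lie at sites and the site $1$ is empty. So, under any relabeling, the disk that starts at $1$ must end at distance at least $1$ from there. Lemma A.4 forbids this if $1+KT\le R$. Therefore
$$T>(R-1)/K\ge\sqrt n\,e^{-C\sqrt{\log n}},$$
which proves Theorem 4.1. □
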